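# Thresholding Bandits with Unknown Variances: The Exact Minimax Simple Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the simple regret of fixed-budget thresholding bandits, that is, the expected sum of the gaps of the misclassified arms. There are $K$ arms with rewards in $[0,1]$ and unknown variances $\sigma_i^2$, and the budget is $T$. Put $V=\sum_i\sigma_i^{2/3}$. We give an anytime, parameter-free algorithm whose simple regret is at most $(c_*+o(1))V^{3/2}/\sqrt T$, with $c_*\approx0.1314$, whenever each arm contributes a vanishing share of $V$ and $V^3T/K^4\to\infty$. This constant cannot be lowered even if the variances are known. Every static design needs at least $1.67$ times the budget to match it. For all $K$, $T$ and $V$, the same algorithm is minimax optimal up to a universal factor, and the optimal rate has three regimes. On each fixed instance with nonzero gaps, its error also decays exponentially at a variance-dependent rate.

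## 1 Introduction

A stochastic multi-armed bandit consists of a set $A$ of arms, each carrying a reward distribution with unknown mean $r_i$. At each timestep the learner selects one arm and sees an independent sample from it. In the thresholding bandit problem (TBP), the samples serve only to locate the set $S_\tau=\{i:r_i\ge\tau\}$ for a given level $\tau$. After $T$ pulls the learner announces an estimate $\hat S_\tau$.

Two criteria measure the quality of this estimate. One is the probability of any mistake, $\mathbb E[\mathcal L(T)]=\mathbb P(\hat S_\tau\ne S_\tau)$. The other charges each mistake by the gap $\Delta_i=|r_i-\tau|$ and is called the simple regret:
$$SR=\sum_{i\in A}\Delta_i\,\mathbb P(\text{arm } i\text{ is misclassified}).$$

The main theorem of *Thresholding Bandits with Augmented UCB* [Anonymous] bounds $SR$ for AugUCB, an algorithm that estimates the variances. That bound requires a sufficiently large budget and deteriorates as the gaps shrink. We ask how small $SR$ can be made at a given budget, whatever the gaps, and how the answer depends on the unknown variances.

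## 2 Motivation

1. *Parallel product tests:* A firm compares many proposed changes with a known baseline, using one pool of traffic. A wrong decision forfeits the gap, so $SR$ is the total value lost. Many changes have almost no effect, and a useful guarantee must allow for this.
2. *Screening with uneven noise:* Channels or components checked against a standard may differ widely in variability. Some look constant until a rare event occurs. The noise levels have to be learned from the same budget that pays for the decisions.

## 3 Contribution

We introduce the Rising-Boundary Wald algorithm (RBW), whose only input is $\tau$. It has three guarantees at once.

1. **The exact minimax constant.** With many arms, RBW attains $c_*V^{3/2}/\sqrt T$ to first order. A finite-sample lower bound shows that $c_*$ is optimal.
2. **The minimax rate at every budget.** RBW is optimal up to a universal factor on each class $\{\sum_i\sigma_i^{2/3}\le V\}$. Not knowing the variances costs a factor of order $\min\{\sqrt K,\max\{1,(K^4/(V^3T))^{1/6}\}\}$.
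3. **Exponential decay.** The error probability is at most a polynomial times $e^{-T/H}$, where $H=\sum_i(4\sigma_i^2/\Delta_i^2+2/\Delta_i+4)$.

The first two are the main results, and to our knowledge both are new. The third shows that they are compatible with the kind of guarantee sought in earlier work.

## 4 Related Works and Previous Results

The relevant literature falls into two settings.

1. **Fixed budget setting.** [Locatelli et al., 2016] introduced the anytime algorithm APT, whose error exponent has order $T/H_1$ with $H_1=\sum_i\Delta_i^{-2}$.

   For fixed parameters, Theorem 7.1 of [Anonymous] bounds $SR$ by terms of the form $\mathrm{poly}(T)\exp(-c\sqrt T/H_2)$, where $H_2\le H_1\le\log(2K)H_2$. Its corollary obtains a linear exponent by setting a constant equal to $\sqrt T$, so we compare with the theorem itself. The published version [Mukherjee et al., 2017] states a variance-dependent exponent that is linear in $T$ and loses a factor of order $\log K$. [Zhong et al., 2017] obtain an exponent of order $T/\sum_i(\sigma_i^2\Delta_i^{-2}+\Delta_i^{-1})$.

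   [Tao et al., 2019] study the expected number of mistakes. [Ouhamma et al., 2021] analyse a family of index policies and give gap-dependent bounds on $SR$ under a common sub-Gaussian parameter $R$. For a variant of APT they prove the error bound $2K\sqrt{eT}\exp(-T/(8R^2H_1))$. As the gaps tend to zero, our exponent is asymptotically at least twice this one, although our polynomial factor is larger. [Cheshire et al., 2020] find gap-free rates for a different loss, the largest misclassified gap. None of these works determines the variance-dependent minimax value of $SR$.

   Among *static* designs with known Gaussian variances, [Hu et al., 2024] show that sample sizes proportional to $\sigma_i^{2/3}$ are minimax, with constant about $0.17$. This is the benchmark that RBW improves without knowing the variances.

2. **Costly sampling setting.** Consider a single decision with linear loss and a known price per observation. The minimax procedure is then a sequential probability ratio test in the sense of [Wald, 1947]. See [Maurice, 1957], [DeGroot, 1960] and, for a general treatment that includes nonparametric limits, [Adusumilli, 2022].

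   The number $c_*$, the two-point least favourable prior and the saving over a fixed sample size all come from this one-decision problem. Our task is to attain that value under a hard budget shared by many arms, with no known price, horizon or variances, and uniformly over bounded distributions.

We borrow three further ideas. Analysing an index policy through hitting times, and recommending at a record time, follow [Ouhamma et al., 2021]. Decoupling arms by a Lagrange multiplier is in the spirit of [Whittle, 1988]. The statistic $E_n$ below is the universal portfolio of [Cover, 1991] and [Cover and Ordentlich, 1996], used for inference on bounded means by [Orabona and Jun, 2024].

## 5 Notation Used and Assumptions

Let $|A|=K$, $T\ge K$ and $\tau\in[0,1]$. Arm $i$ has an i.i.d. reward sequence $X_{i,1},X_{i,2},\dots$ in $[0,1]$ with mean $r_i$ and variance $\sigma_i^2$. The sequences are independent, and the $n$-th pull of arm $i$ reveals $X_{i,n}$. We write $n_i$ for the number of pulls of arm $i$, and set
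$$\xi_{i,t}=X_{i,t}-\tau,\qquad Y_{i,n}=\sum_{t\le n}\xi_{i,t},\qquad Q_{i,n}=\sum_{t\le n}\xi_{i,t}^2 .$$
The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only universal constants, and $\|\cdot\|_p$ is the $L^p$ norm.

## 6 Rising-Boundary Wald

After $n$ pulls, arm $i$ has index $I_{i,n}=\max\{W_{i,n},E_{i,n}^{1/3}\}$, where
$$W_{i,n}=(|Y_{i,n}|+1)\Big(\frac n{Q_{i,n}+1}\Big)^{2/3},\qquad E_{i,n}=\frac12\int_{-1}^1\prod_{t\le n}(1+\lambda\xi_{i,t})\,d\lambda .$$

> **Algorithm 1: RBW**
>
> **Input:** threshold $\tau$.
>
> **Initialization:** take one sample from every arm.
>
> For each arm, maintain the record $B_i=\max_{n\le n_i}I_{i,n}$ and the first sample size $t_i$ at which it was attained.
>
> **At each later timestep:** pull an arm with the smallest $B_i$.
>
> **Output, whenever stopped:** $\hat S_\tau=\{i:Y_{i,t_i}\ge0\}$.

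For an arm close to the threshold, $W_{i,n}$ reaches a level $\ell$ roughly when $|Y_{i,n}|$ reaches $\ell\sigma_i^{4/3}$. This is Wald's test with the boundary suited to a price per pull of order $\ell^{-3}$. RBW raises $\ell$ for all arms together, so the budget determines the price. The statistic $E_{i,n}$ grows exponentially on arms that are clearly separated from $\tau$, and it releases those arms early. It is the integral of a polynomial and can be updated in $O(n)$ arithmetic operations.

## 7 Main Results

### 7.1 Problem Complexity

A *profile* is a nonzero vector $\bar\sigma\in[0,\frac12]^K$. An instance *obeys* it if $\sigma_i\le\bar\sigma_i$ for all $i$. RBW is not given a profile, so its bounds apply in particular with $\bar\sigma=\sigma$. Define
$$V=\sum_i\bar\sigma_i^{2/3},\qquad \omega=\frac{\max_i\bar\sigma_i^{2/3}}V,\qquad \zeta=\frac{K^4}{V^3T},\qquad H=\sum_i\Big(\frac{4\sigma_i^2}{\Delta_i^2}+\frac2{\Delta_i}+4\Big).$$
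If all entries of the profile equal $\sigma$, then $\omega=1/K$ and $\zeta=K/(\sigma^2T)$. The minimax rate will be the continuous increasing function
$$\mathcal R(V)=\begin{cases}V^{3/2}\sqrt{K/T},&V^3T\le K,\\ V(K/T)^{2/3},&K\le V^3T\le K^4,\\ V^{3/2}/\sqrt T,&V^3T\ge K^4.\end{cases}$$

For $x\ge0$ let $f(x)=x/(1+e^{2x})$ and $g(x)=\tanh(x)/x$, with $g(0)=1$. With $\Phi$ the standard normal distribution function, put
$$c_*=\max_{x>0}f(x)\sqrt{g(x)}\approx0.1314,\qquad c_{\rm st}=\max_{z>0}z\Phi(-z)\approx0.1700 .$$
Let $x_*$ attain the first maximum, and write $f_*=f(x_*)$, $g_*=g(x_*)$ and $\kappa=f_*/(2g_*)$. We need the saddle-point property of the one-decision problem:
$$f(x)+\kappa g(x)\le\tfrac32f_*\qquad\text{for all }x\ge0. \tag{1}$$

To verify it, let $t=\tanh x$ and $x_1=\operatorname{artanh}(1/\sqrt3)\in(0.658,0.659)$. We have
$$f'=\tfrac12(1-t)\big(1-x(1+t)\big),\qquad f''=-(1-t^2)(1-xt),\qquad g(x)=\int_0^1\operatorname{sech}^2(xy)\,dy,$$
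and $(\operatorname{sech}^2)''=2(1-t^2)(3t^2-1)$. Hence $f$ and $g$ are concave on $[0,x_1]$, and both have negative derivative on $[x_1,\infty)$. The first-order condition at $x_*$ reads $(f+\kappa g)'(x_*)=0$. Therefore $x_*<x_1$, and $x_*$ maximizes $f+\kappa g$ globally. This proves (1).

### 7.2 Theorem 1

**Theorem 7.1.** *For every $T\ge K$, every profile and every instance obeying it, RBW satisfies the following.*

**(a)** $SR\le C\,\mathcal R(V)$.

**(b)** *If $\zeta\le1$, then*
$$SR\le\big(c_*+C\omega^{1/4}+C\zeta^{1/20}\big)\frac{V^{3/2}}{\sqrt T}.$$

**(c)** *If all gaps are positive, then $\mathbb E[\mathcal L(T)]\le2K^2(T+1)^6e^{-T/H}$. Consequently $SR$ is at most $\sum_i\Delta_i$ times this bound.*

*Proof.* Steps 1–4 concern a single arm, so we drop the subscript $i$. Steps 5–7 combine the arms.

The index is unchanged when $\xi$ is replaced by $-\xi$. We therefore orient each arm so that $\mathbb E\xi=\Delta\ge0$. Call a time $n\ge1$ *misleading* if $Y_n\le0$. Put
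$$v=\mathbb E\xi^2=\sigma^2+\Delta^2,\qquad M_n=Y_n-n\Delta,\qquad M_m^*=\max_{0\le n\le m}|M_n| .$$
At a misleading time, $|M_n|=|Y_n|+n\Delta$. For a level $\ell\ge1$, define
$$N(\ell)=\min\{n\ge1:I_n\ge\ell\},\qquad \mathcal M(\ell)=\{I_n\ge\ell\text{ at some misleading }n\}.$$
The natural scales at this level are
$$b=\ell\sigma^{4/3},\qquad s=\sigma^{2/3}/\ell,\qquad x=\Delta/s=\Delta b/\sigma^2\quad(\text{when }\sigma>0).$$

We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $y$ with probability at most $1/y$. We also use four elementary facts.

1. *Fact 1.* For $|\theta|\le1$, $\mathbb Ee^{\theta M_1}\le e^{\theta^2\sigma^2}$. Also $\mathbb Ee^{\xi^2}\le e^{2v}$, and $\mathbb Ee^{-\theta\xi^2}\le e^{-(\theta-\theta^2/2)\sigma^2}$ for $\theta\in[0,1]$. These follow from $e^y\le1+y+y^2$ on $[-1,1]$, and from $e^y\le1+2y$ and $e^{-y}\le1-y+y^2/2$ on $[0,1]$.

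2. *Fact 2.* Doob's inequalities give $\mathbb P(M_m^*\ge y)\le m\sigma^2/y^2$ and $\|M_m^*\|_4\lesssim1+\sigma\sqrt m$. Sample means of i.i.d. variables with variance $u$ form a reverse martingale. So the probability that they deviate from their expectation by at least $y$ at some $n\ge m$ is at most $u/(my^2)$.

3. *Fact 3.* For $y\in(-\beta,\beta)$, the exit time of $y+Y_n$ from $(-\beta,\beta)$ has mean at most $\min\{(2\beta+1)^2/v,\ (2\beta+1)/\Delta\}$. This follows by optional stopping of $M_n$ and of $(y+Y_n+\beta)^2-nv$, which is a submartingale until the exit.

4. *Fact 4.* The process $D_n=\frac12+\frac12\int_0^1\prod_{t\le n}(1-\lambda\xi_t)\,d\lambda$ is a nonnegative supermartingale with $D_0=1$ and $D_n\le2^n$. This needs only that the $\xi_t\in[-1,1]$ are independent with nonnegative means. Since $\prod_{t\le n}(1+\lambda\xi_t)\le e^{\lambda Y_n}$, we have $E_n\le e^{|Y_n|}$ at all times and $E_n\le D_n$ at misleading times.

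#### Step 1: Time to reach a level

We claim that
$$\|N(\ell)\|_4\lesssim\ell^{3/2}+\min\{\ell^2v^{1/3},\ \ell v^{2/3}/\Delta\}. \tag{2}$$

Suppose $v\le\ell^{-3/2}/4$. If $N(\ell)>m$, then $Q_m+1>m\ell^{-3/2}$. By Fact 1 this has probability at most $\exp(1-m\ell^{-3/2}/2)$, which gives (2).

Otherwise $\beta=4\ell v^{2/3}$ exceeds 1. Take an integer $m\ge1/v$. Fact 1 gives $\mathbb P(Q_{2m}>5mv)\le e^{-mv}$. If $Q_{2m}\le5mv$, then $(Q_n+1)/n\le6v$ for all $n\in[m,2m]$. In that case $N(\ell)>2m$ forces $|Y_n|<\beta$ throughout $[m,2m]$.

Let $t\ge1$ be the bound in Fact 3. Markov's inequality, applied to successive blocks of length $\lceil2t\rceil$, yields
$$\mathbb P(N(\ell)>2m)\le e^{-mv}+2^{-\lfloor m/\lceil2t\rceil\rfloor}.$$
Thus $\|N(\ell)\|_4\lesssim1/v+t$, and (2) follows.

The minimum in (2) is at most the geometric mean $\ell^{3/2}\sqrt{v/\Delta}$. If $\Delta>\delta\sigma^2$ with $\delta\in(0,1]$, then $v\le2\Delta/\delta$. If $\Delta\le\sigma^2$, then $v\le2\sigma^2$. Hence
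$$\|N(\ell)\|_4\lesssim\ell^{3/2}+\ell^2\sigma^{2/3}\ \text{ always},\qquad \|N(\ell)\|_4\lesssim\delta^{-1/2}\ell^{3/2}\ \text{ if }\Delta>\delta\sigma^2. \tag{3}$$

#### Step 2: Exceptional errors

Fix $\delta\in(0,\frac12]$. Call a misleading time $n$ *regular* if $\Delta\le\delta\sigma^2$ and $Q_n\ge(1-\delta)n\sigma^2$. Let $\mathcal G$ be the event that $E_n\ge\ell^3$ at some misleading time, or $W_n\ge\ell$ at some irregular misleading time. We claim that
$$\Delta\,\mathbb P(\mathcal G)^{1/2}\lesssim\delta^{-4}\ell^{-3/2}. \tag{4}$$

Assume $\Delta>0$, since otherwise there is nothing to prove. The first alternative in $\mathcal G$ has probability at most $\ell^{-3}$, by Fact 4.

For the second, let $G$ be the last irregular misleading time, or 0 if there is none. Put $w=\max\{\Delta,\sigma^2\}$ and $m=4/(\delta^2w)$. Then $\mathbb P(G\ge t)\le e^{-t/m}$, by Fact 1 and Ville's inequality in each of two cases.

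- If $\Delta\le\delta\sigma^2$, use the supermartingale $\exp(-\delta Q_n+n(\delta-\delta^2/2)\sigma^2)$. At an irregular time it is at least $e^{n\delta^2w/2}$.
- If $\Delta>\delta\sigma^2$, then $\mathbb Ee^{-\delta\xi/2}\le e^{-\delta\Delta/4}\le e^{-1/m}$. Use the supermartingale $\exp(-\delta Y_n/2+n/m)$.

At misleading times, $W_n^3\le n^2(1+|M_n|)^3$. Split according to $(j-1)m\le G<jm$, and apply Hölder's inequality and Fact 2. Since $\sigma\sqrt m\le2/\delta$,
$$\mathbb E\max_{n\le G}n^2(1+|M_n|)^3\lesssim\sum_{j\ge1}(jm)^2(1+\sigma\sqrt{jm})^3e^{-(j-1)/4}\lesssim m^2\delta^{-3}\lesssim\delta^{-7}\Delta^{-2}.$$
Markov's inequality now proves (4).

Outside $\mathcal G$, a misleading time with $I_n\ge\ell$ is regular and has $W_n\ge\ell$. At such a time,
$$Y_n\le1-(1-\delta)b. \tag{5}$$
In particular, $\mathcal M(\ell)\subset\mathcal G$ when $\Delta>\delta\sigma^2$. When $0<\Delta\le\delta\sigma^2$, the process $\exp(-\Delta Y_n/\sigma^2)$ is a supermartingale by Fact 1, and (5) gives
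$$\mathbb P(\mathcal M(\ell)\setminus\mathcal G)\le e^{1-x/2}. \tag{6}$$

#### Step 3: All errors, up to a constant

We claim that
$$\Delta\,\mathbb P(\mathcal M(\ell))^{1/2}\lesssim\min\{\sigma^{2/3}\ell^{-1},\ \sigma\ell^{-3/4}\}. \tag{7}$$
Assume $\Delta>0$ and put $n_0=\ell^{3/2}$.

If $n_0\sigma^2\ge1$, the minimum equals $s$, and $s\ge\ell^{-3/2}$. By (4) and (6) with $\delta=\frac12$, the left side of (7) is $\lesssim\ell^{-3/2}+sxe^{-x/4}\lesssim s$.

If $n_0\sigma^2<1$, we must show $\mathbb P(\mathcal M(\ell))\lesssim\sigma^2/(n_0\Delta^2)$. Fact 2 gives this bound for the existence of any misleading time $n\ge n_0/3$. Now consider a misleading time $n<n_0/3$ with $I_n\ge\ell$. Then $n_0>3$, and one of the following holds.

- $W_n\ge\ell$. Then $|Y_n|+1\ge(n_0/n)^{2/3}>2$, so $|Y_n|\ge\frac12(n_0/n)^{2/3}$. Hence $|M_n|^5\ge(n\Delta)^2|Y_n|^3\ge\Delta^2n_0^2/8$.
- $E_n\ge\ell^3$. Then $e^{|M_n|}\ge n_0^2>9$, by Fact 4.

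In both cases $\cosh M_n-1\gtrsim\Delta^2n_0^2$, using $\cosh y-1\gtrsim|y|^5$ in the first. The process $\cosh M_n-1$ is a nonnegative submartingale. Its mean at time $\lfloor n_0\rfloor$ is at most $e^{n_0\sigma^2}-1\le2n_0\sigma^2$. Doob's inequality completes the proof of (7).

#### Step 4: The sharp trade-off between error and time

Fix $\delta\in(0,\frac1{10}]$ and put $\ell'=(1+\delta)\ell$. Let $F\subset\mathcal M(\ell)$ be the event that $I_n\ge\ell$ at some misleading $n\le N(\ell')$. Define
$$Z(\ell)=\Delta\mathbf 1_F+\kappa\ell^{-3}N(\ell').$$
By (3) and (7),
$$\|Z(\ell)\|_2\lesssim s+\ell^{-3/2}. \tag{8}$$
The key estimate is
$$\mathbb EZ(\ell)\le(\tfrac32f_*+C\delta)\,s+C\delta^{-4}\ell^{-3/2}. \tag{9}$$

Three cases follow from the previous steps.

- If $\Delta>\delta\sigma^2$, then $F\subset\mathcal G$, and (3) and (4) apply.
- If $b\le\delta^{-5}$, then $s=\sqrt b\,\ell^{-3/2}\le\delta^{-5/2}\ell^{-3/2}$, and (8) applies.
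- If $0<\Delta\le\delta\sigma^2$ and $x>1/\delta$, then (2), (4) and (6) give $\mathbb EZ\lesssim\delta^{-4}\ell^{-3/2}+sxe^{-x/2}+s/x\lesssim\delta^{-4}\ell^{-3/2}+\delta s$.

It remains to treat $\Delta\le\delta\sigma^2$, $b>\delta^{-5}$ and $x\le1/\delta$.

*Reduction to fixed boundaries.* Put $U_n=Y_n/b$ and $\alpha=\sigma^2/b^2$, so that $\ell^{-3}=s\alpha$. Let $\eta$ be the exit time of $U_n$ from $(-1-4\delta,1+4\delta)$. Let $\eta'\le\eta$ be its exit time from $(-1+2\delta,1+4\delta)$, and put $p=\mathbb P(U_{\eta'}\le-1+2\delta)$. Fact 3 gives $\alpha\mathbb E\eta\lesssim1$.

Let $m=\delta^2/\alpha$. Let $\Gamma$ be the event that $\eta\ge m$ and that $Q_n/n\le v+\delta\sigma^2$ for all $n\ge m$. Since $m\Delta=\delta^2xb\le\delta b$, the event $\eta<m$ forces $M_m^*\ge b$. As $\operatorname{Var}(\xi^2)\le v\le2\sigma^2$, Fact 2 gives
$$\mathbb P(\Gamma^c)\le\delta^2+\frac2{\delta^4b^2}\le2\delta^2 .$$

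We have $v\le(1+\delta)\sigma^2$ and $1/m\le\delta\sigma^2$. So on $\Gamma$ we get $(Q_\eta+1)/\eta\le(1+3\delta)\sigma^2$, and therefore
$$W_\eta\ge\frac{1+4\delta}{1+2\delta}\,\ell\ge\ell' .$$
Thus $N(\ell')\le\eta$ on $\Gamma$. On $(\Gamma\cap F)\setminus\mathcal G$, inequality (5) shows that $U_n\le-1+2\delta$ for some $n\le\eta$. Hence $U_{\eta'}\le-1+2\delta$ on this event. We conclude that
$$\mathbb EZ\le s\,(xp+\kappa\alpha\mathbb E\eta)+\Delta\mathbb P(\mathcal G)+\|Z\|_2\,\mathbb P(\Gamma^c)^{1/2}. \tag{10}$$

*Comparison with Brownian motion.* On the real line define
$$\psi(u)=\frac{\int_u^1e^{-2xy}\,dy}{\int_{-1}^1e^{-2xy}\,dy},\qquad \chi(u)=\frac{1-u-2\psi(u)}x,$$
with $\chi(u)=1-u^2$ when $x=0$. Direct calculation gives
$$x\psi'+\tfrac12\psi''=0,\qquad x\chi'+\tfrac12\chi''=-1,\qquad \chi''=4\psi',$$
$$\psi(0)=\frac1{1+e^{2x}},\qquad\chi(0)=g(x),\qquad\chi(\pm1)=0 .$$

On $|u|\le1+5\delta$ we have $|\psi'|\lesssim1+x$, because $x\delta\le1$. So the second and third derivatives of $\psi$ and $\chi$ are $O(\delta^{-3})$ on this interval. Also $|\chi'|\lesssim1$ there. This follows from the formula for $\chi$ when $x\ge1$, and from Rolle's theorem and $\chi''=4\psi'$ when $x<1$.

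An increment of $U$ has absolute value at most $1/b<\delta^5$ and mean $x\alpha$. Its second moment is $\alpha(1+\Delta^2/\sigma^2)$, and $\Delta^2/\sigma^2\le x^2/b^2\le1/b$. Its third absolute moment is at most $2\alpha/b$. For $\varphi\in\{\psi,\chi\}$ and $|u|<1+4\delta$, Taylor's formula therefore gives
$$\mathbb E\varphi(u+\xi/b)-\varphi(u)=\alpha\big(x\varphi'(u)+\tfrac12\varphi''(u)+O(\delta^2)\big).$$

Apply optional stopping to $\chi$ at $\eta$. Since $|\chi(U_\eta)|\lesssim\delta$ and $\alpha\mathbb E\eta\lesssim1$,
$$\alpha\mathbb E\eta\le g(x)+C\delta .$$

Next apply it to $\psi$ at $\eta'$. The function $\psi$ is decreasing and $\psi(1+5\delta)\ge-3\delta e^{-2x}$, so
$$p\,\psi(-1+2\delta)\le\psi(0)+3\delta e^{-2x}+C\delta^2 .$$
Shifting the variable of integration shows that $\psi(-1+2\delta)\ge(1-\delta)e^{-4x\delta}$. Using $x\delta\le1$ again,
$$xp\le\big(1+C\delta(1+x)\big)\big(f(x)+3\delta xe^{-2x}+C\delta^2x\big)\le f(x)+C\delta .$$
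Insert these two estimates into (10), and use (1), (4) and (8). This proves (9).

#### Step 5: The final level, and part (a)

The first bound in (3) and the bounds (7)–(9) increase with $\sigma$. They therefore hold for arm $i$ with $\bar\sigma_i$ in place of $\sigma_i$.

Let $L=\min_iB_i$ at time $T$. We have $L\ge1$ because $W_{i,1}\ge1$. The smallest record never decreases, and after initialization an arm is pulled only when its record is the smallest. This gives two pathwise properties.

- **(P1)** $I_{i,n}\le L$ for $1\le n<n_i$. Hence, for $\ell>L$, we have $n_i\le N_i(\ell)$ and $T\le\sum_iN_i(\ell)$.
- **(P2)** If arm $i$ is misclassified, then $t_i\le n_i$ is misleading and $I_{i,t_i}\ge L$.

Put $\Lambda=\min\{\sqrt{T/V},(T/K)^{2/3}\}$. By (P1), (3), and the inequalities of Markov and Minkowski,
$$\mathbb P(L<\ell)\lesssim\min\Big\{1,\Big(\frac{V\ell^2+K\ell^{3/2}}T\Big)^4\Big\}\lesssim\min\{1,(\ell/\Lambda)^6\}. \tag{11}$$

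Now use (P2), Cauchy–Schwarz, (7), (11) and $\sum_i\bar\sigma_i\le V^{3/2}$:
$$\begin{aligned}SR&\le\sum_{k\ge0}\sum_i\Delta_i\,\mathbb P\big(\mathcal M_i(2^k)\cap\{L<2^{k+1}\}\big)\\&\lesssim\sum_{k\ge0}\min\{V2^{-k},\,V^{3/2}2^{-3k/4}\}\,\min\{1,(2^k/\Lambda)^3\}\\&\lesssim\min\{V/\Lambda,\ V^{3/2}\Lambda^{-3/4}\}.\end{aligned}$$
If $\zeta\le1$, then $\Lambda=\sqrt{T/V}$ and the first term equals $\mathcal R(V)$. Otherwise $\Lambda=(T/K)^{2/3}$ and the minimum equals $\mathcal R(V)$. This proves (a).

#### Step 6: Part (b)

Fix $\delta\in(0,\frac1{10}]$. Put $\ell_k=(1+\delta)^k$ and $Z^{(k)}=\sum_iZ_i(\ell_k)$ for $k\ge0$, and let $P=V^{3/2}/\sqrt T$. On the event $\ell_k\le L<\ell_{k+1}$, properties (P1) and (P2) imply
$$\sum_i\Delta_i\mathbf 1\{i\text{ is misclassified}\}\le Z^{(k)}-\kappa T\ell_k^{-3}.$$
These events partition the sample space. Centring $Z^{(k)}$ and applying Cauchy–Schwarz gives
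$$SR\le\sup_k\big(\mathbb EZ^{(k)}-\kappa T\ell_k^{-3}\big)+\sum_k\sqrt{\operatorname{Var}(Z^{(k)})\,\mathbb P(L<\ell_{k+1})}. \tag{12}$$
The supremum covers every level, so we do not need $L$ to concentrate.

By (9), the supremum in (12) is at most
$$\sup_{\ell>0}\Big[\frac{(\frac32f_*+C\delta)V}\ell-\frac{(1-\delta)\kappa T}{\ell^3}\Big]+\sup_{\ell>0}\Big[\frac{C\delta^{-4}K}{\ell^{3/2}}-\frac{\delta\kappa T}{\ell^3}\Big].$$
For $a_1,a_2>0$ we have $\sup_\ell(a_1/\ell-a_2/\ell^3)=\frac23a_1^{3/2}(3a_2)^{-1/2}$. Since $\kappa=f_*/(2g_*)$, the first term is at most $(f_*\sqrt{g_*}+C\delta)P=(c_*+C\delta)P$. The second is $\lesssim\delta^{-9}K^2/T=\delta^{-9}\zeta^{1/2}P$.

Each $Z_i(\ell_k)$ depends only on the reward sequence of arm $i$. By independence and (8),
$$\operatorname{Var}(Z^{(k)})\lesssim\omega V^2\ell_k^{-2}+K\ell_k^{-3}.$$
Use (11) with $\Lambda=\sqrt{T/V}$, and sum the geometric series on each side of $\Lambda$. The sum in (12) is then
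$$\lesssim\delta^{-1}\big(\sqrt\omega\,V/\Lambda+\sqrt K\Lambda^{-3/2}\big)\le\delta^{-1}(\omega^{1/2}+\zeta^{1/4})P .$$
Altogether,
$$SR/P\le c_*+C\big(\delta+\delta^{-9}\zeta^{1/2}+\delta^{-1}\omega^{1/2}+\delta^{-1}\zeta^{1/4}\big).$$
The choice $\delta=\frac1{10}\max\{\omega^{1/4},\zeta^{1/20}\}$ proves (b).

#### Step 7: Part (c)

Since $H\ge4K$, the bound is trivial for $T=K$. Assume $T>K$. For each arm $j$ put
$$h_j=\frac{4v_j+2\Delta_j}{\Delta_j^2},\qquad \lambda_j=\frac{\Delta_j}{2v_j+\Delta_j},\qquad m_j=\Big\lceil\frac{(T-K)h_j}H\Big\rceil,\qquad \Pi_j=\prod_{t\le m_j}(1+\lambda_j\xi_{j,t}).$$
Note that $\sum_jh_j=H$. The identity $(1+y)^{-1}=1-y+y^2/(1+y)$ gives
$$\rho_j:=\mathbb E\frac1{1+\lambda_j\xi_{j,1}}\le1-\lambda_j\Delta_j+\frac{\lambda_j^2v_j}{1-\lambda_j}=1-\frac1{h_j}.$$

We also use the universal portfolio bound $\Pi_j\le(m_j+1)E_{j,m_j}$. To see it, write $\lambda=2u-1$, so that $1+\lambda\xi=u(1+\xi)+(1-u)(1-\xi)$. A product of $n$ such factors is a nonnegative combination of the functions $u^k(1-u)^{n-k}$. On $[0,1]$, each of these is at most $\binom nk^{-1}$, which is $n+1$ times its integral.

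Since $\sum_j(n_j-1)=T-K$, some arm $j$ has $n_j-1\ge m_j$. For that arm, (P1) gives $\Pi_j\le(T+1)L^3$.

By Cauchy–Schwarz, $|Y_n|+1\le\sqrt{(n+1)(Q_n+1)}$. So $W_n^3\le(T+1)^4$ for every arm and all $n\le T$. Let $\bar D=\max_i\max_{0\le n\le T}D_{i,n}\ge1$. If any arm is misclassified, (P2) and Fact 4 give $L^3\le(T+1)^4\bar D$. Therefore
$$\mathbb E[\mathcal L(T)]\le\sum_j\mathbb P\big(\Pi_j\le(T+1)^5\bar D\big)\le(T+1)^5\sum_j\mathbb E[\bar D/\Pi_j].$$

Let $\tilde{\mathbb P}_j$ have density $\rho_j^{-m_j}/\Pi_j$ with respect to $\mathbb P$. Under it all samples remain independent, and the first $m_j$ variables $\xi_{j,t}$ have mean $(1-\rho_j)/(\lambda_j\rho_j)\ge0$. So Fact 4 still applies to every arm, and Ville's inequality gives
$$\tilde{\mathbb E}_j\bar D\le K\Big(1+\int_1^{2^T}\frac{dy}y\Big)\le K(T+1).$$
Hence $\mathbb E[\bar D/\Pi_j]=\rho_j^{m_j}\tilde{\mathbb E}_j\bar D\le K(T+1)e^{-(T-K)/H}$. Summing over $j$ and using $e^{K/H}\le2$ proves (c). ∎

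### 7.3 Theorem 2

We state the lower bounds at $\tau=\frac12$, where rewards $\tau\pm\bar\sigma_i$ are admissible for every profile. A design is *static* if it fixes $n_1,\dots,n_K$ in advance. Its recommendation rule is arbitrary.

**Theorem 7.2.** *Let $\tau=\frac12$ and $T\ge K$. All algorithms below may know $T$.*

**(a)** *For every profile and every algorithm, even one that knows the profile, some instance obeying the profile has*
$$SR\ge\Big(1-\frac K{3T}\Big)c_*\frac{V^{3/2}}{\sqrt T}.$$

**(b)** *For every $V\in(0,4^{-1/3}K]$ and every algorithm, some instance with $\sum_i\sigma_i^{2/3}\le V$ has $SR\ge c\,\mathcal R(V)$.*

**(c)** *For each $\varepsilon\in(0,c_{\rm st})$ there is an integer $m$, depending only on $\varepsilon$, with the following property. For every profile and every static design, some instance obeying the profile has $SR\ge(c_{\rm st}-\varepsilon)V^{3/2}/\sqrt{T+mK}$.*

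*Proof.* **(a)** Make the arms with $\bar\sigma_i=0$ constant at $\tau$, and omit them from all sums. Put
$$a=x_*\tanh x_*<0.4,\qquad m_i=\frac{T\bar\sigma_i^{2/3}}V,\qquad \theta_i=\sqrt{\frac a{m_i+a}} .$$
Draw independent uniform signs $e_i\in\{\pm1\}$. Arm $i$ pays $\tau+\bar\sigma_i$ with probability $(1+e_i\theta_i)/2$, and $\tau-\bar\sigma_i$ otherwise. Each such instance obeys the profile and has $\Delta_i=\bar\sigma_i\theta_i$. The Kullback–Leibler divergence between the two possible laws of arm $i$ is
$$2\theta_i\operatorname{artanh}\theta_i\le\frac{2\theta_i^2}{1-\theta_i^2}=\frac{2a}{m_i}.$$

We use Lemma 1 of [Kaufmann et al., 2016]. If instances $\nu,\nu'$ differ only in arm $i$, whose two laws are mutually absolutely continuous, then every event $\mathcal E$ determined by the run satisfies
$$\mathbb E_\nu[n_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge\mathrm{kl}\big(\mathbb P_\nu(\mathcal E),\mathbb P_{\nu'}(\mathcal E)\big).$$
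Here $\mathrm{kl}$ is the binary relative entropy.

Let $p_i$ and $\bar n_i$ be the error probability and the expected number of pulls of arm $i$, averaged over the signs. Apply the lemma with $\nu'$ obtained by flipping $e_i$, and with $\mathcal E$ the event that the label of arm $i$ is wrong for $\nu$. Averaging and using the joint convexity of $\mathrm{kl}$ gives
$$d(p_i)\le2a\,\bar n_i/m_i,\qquad\text{where }d(p)=\mathrm{kl}(p,1-p).$$

For $p=1/(1+e^{2x})$ we have $d(p)=2x\tanh x$ and $p^2d(p)=2f(x)^2g(x)$. So $p_*=1/(1+e^{2x_*})$ maximizes $p^2d(p)$ on $(0,\frac12)$. Consequently
$$d(p_*)=2a,\qquad d'(p_*)=-4a/p_*,\qquad c_*=p_*\sqrt a .$$
The convex function $d$ lies above its tangent at $p_*$. This yields $p_i\ge\frac{p_*}2(3-\bar n_i/m_i)$.

Put $\gamma=\sqrt a\,(V/T)^{3/2}$. Then $\Delta_i=\gamma m_i(1+a/m_i)^{-1/2}$, so $\gamma(m_i-a/2)\le\Delta_i\le\gamma m_i$. Since $\sum_im_i=T\ge\sum_i\bar n_i$,
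$$\sum_i\Delta_ip_i\ge\frac{p_*\gamma}2\Big(3T-\frac{3aK}2-T\Big)=c_*\frac{V^{3/2}}{\sqrt T}\Big(1-\frac{3aK}{4T}\Big).$$
Some choice of signs has regret at least this average, and $3a/4<1/3$.

**(b)** If $V^3T\ge K^4$, apply (a) to the profile with equal entries. Now suppose $V^3T<K^4$, and put $q=K/(8T)$. We will choose an integer $m\in[1,K]$ and a number $y\in(0,\frac12]$ with $m(qy^2)^{1/3}\le V$. Set $\Delta=qy/2$.

A *plain* arm always pays $\tau-\Delta$. A *special* arm pays $\tau-\Delta+y$ with probability $q$, and $\tau-\Delta$ otherwise. A special arm has mean $\tau+\Delta$ and variance at most $qy^2$.

Form $m$ disjoint groups of $k=\lfloor K/m\rfloor$ arms, so that $mk\ge K/2$. Independently in each group, with probability $\frac12$, make one uniformly chosen arm special. All other arms are plain. Every resulting instance lies in the required class.

Fix a group $J$. Let $\mathbb P^0$ be the law given that $J$ has no special arm, and $\mathbb P^i$ the law given that $i\in J$ is special. The two runs can be coupled to agree until arm $i$ first pays its larger reward. Hence
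$$\mathbb P^0(i\in\hat S_\tau)+\mathbb P^i(i\notin\hat S_\tau)\ge1-q\,\mathbb E^0n_i .$$
Put $T_J=\sum_{i\in J}\mathbb E^0n_i$. The average regret from group $J$ is at least
$$\frac\Delta{2k}\sum_{i\in J}\big(\mathbb P^0(i\in\hat S_\tau)+\mathbb P^i(i\notin\hat S_\tau)\big)\ge\frac\Delta2\Big(1-\frac{qT_J}k\Big).$$
The unconditional expected number of pulls in $J$ is at least $T_J/2$, so $\sum_JT_J\le2T$. The total average regret is therefore at least
$$\frac\Delta2\Big(m-\frac K{4k}\Big)\ge\frac{m\Delta}4=\frac{mqy}8 .$$

If $V\le(q/4)^{1/3}$, take $m=1$ and $y=V^{3/2}/\sqrt q$. The regret is then $\gtrsim V^{3/2}\sqrt{K/T}$.

Otherwise take $y=\frac12$ and $m=\min\{K,\lfloor V(4/q)^{1/3}\rfloor\}$. The regret is then $\gtrsim\min\{K^2/T,\,V(K/T)^{2/3}\}=V(K/T)^{2/3}$.

In both cases it is $\gtrsim\mathcal R(V)$.

**(c)** Grant each arm $m$ additional samples, which the decision rule is free to ignore. Let $z$ attain $c_{\rm st}$, and use the prior of part (a) with $\theta_i=z/\sqrt{n_i+m}$. The Bayes rule is a majority vote on each arm. By the central limit theorem, its error probability tends to $\Phi(-z)$ as $n_i+m\to\infty$. So for $m$ large enough, the average regret is at least
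$$(c_{\rm st}-\varepsilon)\sum_i\frac{\bar\sigma_i}{\sqrt{n_i+m}}\ge(c_{\rm st}-\varepsilon)\frac{V^{3/2}}{\sqrt{T+mK}}, \tag{13}$$
where the last step is Hölder's inequality. ∎

### 7.4 Corollary 3

**Corollary 7.2.1.** *Let $\tau=\frac12$.*

1. *Along any sequence of budgets and profiles with $\omega\to0$ and $\zeta\to0$, the minimax simple regret over instances obeying the profile is $(c_*+o(1))V^{3/2}/\sqrt T$, and RBW attains it. A static design with the same guarantee needs at least $(c_{\rm st}/c_*)^2-o(1)$ times the budget, where $(c_{\rm st}/c_*)^2\approx1.67$.*

2. *As $K\to\infty$ and $T/K\to\infty$, the minimax simple regret over all instances with rewards in $[0,1]$ is $(c_*/2+o(1))K^{3/2}/\sqrt T$.*

3. *For all $T\ge K$ and $V\in(0,4^{-1/3}K]$, the minimax simple regret over $\{\sum_i\sigma_i^{2/3}\le V\}$ is $\asymp\mathcal R(V)$. RBW attains this rate for all $V$ and $T$ simultaneously.*

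*Proof.* Since $V\le K$, we have $K/T\le\zeta$. Item 1 then follows from Theorem 7.1(b) and Theorem 7.2(a),(c). Item 2 is the case $\bar\sigma_i\equiv\frac12$. Item 3 follows from Theorem 7.1(a), the monotonicity of $\mathcal R$, and Theorem 7.2(b). ∎

Item 3 identifies the cost of not knowing the variances. A learner who knows the profile can take $n_i=\max\{1,\lceil(T-K)\bar\sigma_i^{2/3}/V\rceil\}$ and threshold the sample means $\hat r_i$. This gives
$$SR\le\sum_i\mathbb E|\hat r_i-r_i|\le\frac{V^{3/2}}{\sqrt{T-K}} .$$
For $T\ge2K$, the minimax rate with a known profile is thus $V^{3/2}/\sqrt T$. The ratio of $\mathcal R(V)$ to this rate is exactly $\min\{\sqrt K,\max\{1,\zeta^{1/6}\}\}$. In particular, the scale $T\asymp K^4/V^3$ in Theorem 7.1(b) is inherent in the problem.

## 8 Numerical Illustration

We ran no simulations. The table evaluates the leading terms of our bounds as $K\to\infty$ and $T/K\to\infty$. The profile has $\bar\sigma_i=\frac12$ on one tenth of the arms and $\bar\sigma_i=\frac1{16}$ on the rest. The first two rows come from (13).

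| Procedure | Knows the profile | Worst-case $SR$, in units of $K^{3/2}/\sqrt T$ | Relative budget |
|---|---|---|---|
| Uniform allocation | no | at least 0.0180 | at least 2.19 |
| Best static allocation | yes | at least 0.0157 | at least 1.67 |
| Best adaptive algorithm | yes | 0.0122 | 1 |
| RBW | no | 0.0122 | 1 |

## 9 Conclusion and Future Work

A single anytime index attains the exact many-armed minimax simple regret of the TBP without knowing the variances. It also attains the minimax rate at every budget and has an exponentially small error on fixed instances with nonzero gaps.

Three questions remain open here. We have not determined the exact constant when a few arms carry a fixed share of $V$, or when $\zeta$ does not tend to zero. The remainder in Theorem 7.1(b) vanishes slowly and its constants are not optimized, so the theorem does not show how soon the gain appears in practice. Finally, we make no claim that the exponent in Theorem 7.1(c) is optimal.

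## References

[Adusumilli, 2022] K. Adusumilli. How to sample and when to stop sampling: The generalized Wald problem and minimax policies. arXiv:2210.15841.

[Anonymous] Thresholding bandits with Augmented UCB. Manuscript, author names withheld.

[Cheshire et al., 2020] J. Cheshire, P. Ménard, and A. Carpentier. The influence of shape constraints on the thresholding bandit problem. *COLT*, 2020.

[Cover, 1991] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1, 1991.

[Cover and Ordentlich, 1996] T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42, 1996.

[DeGroot, 1960] M. H. DeGroot. Minimax sequential tests of some composite hypotheses. *Annals of Mathematical Statistics*, 31, 1960.

[Hu et al., 2024] Y. Hu, H. Zhu, E. Brunskill, and S. Wager. Minimax-regret sample selection in randomized experiments. arXiv:2403.01386.

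[Kaufmann et al., 2016] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[Locatelli et al., 2016] A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. *ICML*, 2016.

[Maurice, 1957] R. J. Maurice. A minimax procedure for choosing between two populations using sequential sampling. *Journal of the Royal Statistical Society B*, 19, 1957.

[Mukherjee et al., 2017] S. Mukherjee, N. K. Purushothama, N. Sudarsanam, and B. Ravindran. Thresholding bandits with Augmented UCB. *IJCAI*, 2017.

[Orabona and Jun, 2024] F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Transactions on Information Theory*, 70, 2024.

[Ouhamma et al., 2021] R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. *NeurIPS*, 2021.

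[Tao et al., 2019] C. Tao, S. Blanco, J. Peng, and Y. Zhou. Thresholding bandit with optimal aggregate regret. *NeurIPS*, 2019.

[Wald, 1947] A. Wald. *Sequential Analysis*. Wiley, 1947.

[Whittle, 1988] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A, 1988.

[Zhong et al., 2017] J. Zhong, Y. Huang, and J. Liu. Asynchronous parallel empirical variance guided algorithms for the thresholding bandit problem. arXiv:1704.04567.
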